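# EQUILIBRIA OF CONSTRAINED STOCHASTIC DYNAMIC GAMES FROM ONE CONTROL PROBLEM: A NECESSARY AND SUFFICIENT CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which stochastic dynamic games with transition densities have deterministic stationary equilibria, to any accuracy, under every choice of shared constraints. The answer is one symmetry condition on the action-value functions. When it holds, an equilibrium solves a single control problem whose reward is a potential of its own action values. When it fails, state-action constraints and one shared budget rule out even approximate equilibria. The class contains the weighted Markov potential games, and also games with no ordinal potential. Potential stage rewards guarantee the condition exactly when the players act additively on the transition law. We apply the results to two network flow models.

***Index Terms—*** Coupled constraints, game theory, Markov equilibrium, network flow, optimal control

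## 1. INTRODUCTION

Players who steer a common Markov process often also share constraints, such as link capacities or an energy budget. An equilibrium must then solve one control problem per player, and these problems are coupled through rewards, dynamics and feasible sets. The potential approach, which originates in static games [1], replaces them by one *multivariate stochastic optimal control problem* (MSOCP). We ask how far this approach can reach.

Valcarcel Macua, Zazo and Zazo [2, Th. 1] state that three symmetry conditions on the second derivatives of the rewards make the solution of an MSOCP a Markov Nash equilibrium (MNE), for general dynamics and constraints. Their argument is an open-loop one, as they later noted [3]. For feedback policies, potential stage rewards need not give a potential game [4, 5], and Section 5 contains a counterexample to the statement itself. Later work mostly requires a potential for the whole discounted payoff. This defines Markov potential games [4, 6] and their constrained versions [3, 7]; see [8] for a weighted open-loop version. Outside this class, additive transitions have been used for finite-horizon games with potential rewards [9], and for games whose rewards are also additive. The latter have deterministic equilibria with one step of memory [10] and randomized equilibria under constraints [11]. These works give sufficient conditions for an equilibrium to exist.

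Our first contribution is a condition that is both necessary and sufficient (Theorem 1). It keeps only the action-action symmetry of [2], allows weights, and applies to action values instead of rewards. No differentiability, convexity or genericity is needed. We do assume transition densities, and the reward of our MSOCP depends on the equilibrium through a fixed point. Section 5 shows that this reward cannot in general be fixed in advance.

Our second contribution identifies the dynamics for which the hypotheses of [2] guarantee equilibria: they are exactly the additive ones. For these we give the term missing from the control reward. For all others we bound the equilibrium error (Corollary 2).

The existence proof combines the fixed point of Nowak and Raghavan [12], the common multipliers of Rosen [13], and purification as in [14, 15]. The converse rests on a construction that we believe is new. Its nearest relatives are static: necessary conditions for ordinal potentials [16], and for pure equilibria in weighted congestion games [17].

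Finally, we examine two versions of the network flow game of [2], one on each side of the condition.

## 2. PROBLEM FORMULATION

The players form the set $\mathcal Q=\{1,\dots,Q\}$. They observe the state $x\in\mathcal X\subseteq\Re^S$ and choose $u=(u^i,u^{-i})\in\mathcal U=\prod_i\mathcal U^i$. Player $i$ receives the mean reward $r^i(x,u)$. The next state has law $p(\cdot|x,u)$, the initial state has law $\mu$, and the discount factor is $\beta\in(0,1)$. We write $Ph(x,u)=\int h(y)\,p(dy|x,u)$, and $\|\cdot\|$ for the supremum norm.

A *policy* is a Borel map $\pi=(\pi^i)_{i\in\mathcal Q}:\mathcal X\to\mathcal U$. Thus policies are deterministic and stationary, which loses nothing in a control problem with atomless laws [18]. For a bounded Borel function $s(x,u)$, define

$$
v_\pi[s](x)=\mathbb E_\pi\Big[\sum_{t\ge0}\beta^ts(x_t,u_t)\,\Big|\,x_0=x\Big],\quad q_\pi[s]=s+\beta Pv_\pi[s],\quad V_\pi[s]=\int v_\pi[s]\,d\mu. \tag{1}
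$$

We abbreviate $q^i_\pi=q_\pi[r^i]$ and $q_\pi=(q^i_\pi)_{i\in\mathcal Q}$. Telescoping gives the performance difference identity [19]:

$$
V_{\pi'}[s]-V_\pi[s]=\mathbb E_{\pi'}\sum_{t\ge0}\beta^t\big(q_\pi[s](x_t,u_t)-v_\pi[s](x_t)\big). \tag{2}
$$

A *constraint system* consists of state-action constraints $g(x,u)\le0$, as in [2], and $K\ge0$ *budgets* $V_\pi[c]\le b\in\Re^K$, as in [7]. The functions $g$ and $c$ are Borel, and continuous in $u$, and $c$ is bounded. The sets $\mathcal U(x)=\{u:g(x,u)\le0\}$ must be nonempty. A policy is *admissible* if $\pi(x)\in\mathcal U(x)$ for all $x$, and *feasible* if it also meets the budgets. We require that some admissible policy meets all budgets strictly. The game is

$$
\mathcal G:\quad \underset{\pi^i}{\text{maximize}}\ \ V_{(\pi^i,\pi^{-i})}[r^i]\quad\text{s.t. }(\pi^i,\pi^{-i})\text{ is feasible},\qquad\forall i\in\mathcal Q. \tag{3}
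$$

**Definition 1.** *A feasible policy is an $\varepsilon$-equilibrium if no player gains more than $\varepsilon$ by a feasible unilateral change. When $K=0$, it is an $\varepsilon$-MNE if this holds from every initial state.*

**Assumption 1.** *$\mathcal X$ is Borel and lies in the closure of its interior. Each $\mathcal U^i\subset\Re^{A^i}$ is compact, and each $r^i$ is bounded and continuous.*

**Assumption 2.** *The laws $p(\cdot|x,u)$ have densities. These depend continuously on $(x,u)$ in $L^1(\mathcal X)$ and form a relatively compact subset of it.*

**Assumption 3.** *$\mu$ has a positive density on $\mathcal X$.*

Relative compactness is automatic when $\mathcal X$ is compact. It has two consequences that we use repeatedly. First, weak\* convergence $h_n\to h$ in $L^\infty$ implies $\|Ph_n-Ph\|\to0$. Second, $\omega(E)\triangleq\sup_{x,u}p(E|x,u)$ tends to zero with the volume of $E$.

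The last assumption is needed only for exact equilibria. In the spirit of [14], it says that one state component, such as a channel gain, is drawn afresh at every step. This component may affect rewards, constraints and transitions.

**Assumption 4.** *$\mathcal X=\mathcal X'\times[0,1]$, and the densities of $\mu$ and of every $p(\cdot|x,u)$ are constant in their last coordinate.*

## 3. STOCHASTIC GAMES WITH BALANCED ACTION VALUES

We relate (3) to the MSOCP

$$
\mathcal P(J):\quad\underset{\pi}{\text{maximize}}\ \ V_\pi[J]\quad\text{s.t. }\pi\text{ is feasible}. \tag{4}
$$

Given $u,\tilde u\in\mathcal U$, let $\Delta_if=f(x,\tilde u^i,u^{-i})-f(x,u)$ and $\Delta_{ij}=\Delta_i\Delta_j$. Relations between such differences are meant for all $x,u,\tilde u$.

We call a tuple $q=(q^i)$ of bounded continuous functions *balanced* if every nonempty coalition $\mathcal I\subseteq\mathcal Q$ has constants $(\lambda_i)_{i\in\mathcal I}$, nonnegative and not all zero, such that

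$$
\lambda_i\Delta_{ij}q^i=\lambda_j\Delta_{ij}q^j,\qquad\forall i\ne j\in\mathcal I. \tag{5}
$$

For smooth functions on convex action sets, (5) is a weighted form of the symmetry [2, Eq. (7)].

A *potential of $q$ with error $\alpha$* is a pair $(w,\Phi)$, with constants $w_i\ge1$ and a bounded continuous function $\Phi(x,u)$, such that

$$
|\Delta_i\Phi-w_i\Delta_iq^i|\le\alpha w_i,\qquad\forall i\in\mathcal Q. \tag{6}
$$

**Theorem 1.** *Under Assumptions 1–3, the following are equivalent.*

*(a) For every policy $\pi$, the tuple $q_\pi$ is balanced. The weights may depend on $\pi$.*

*(b) For every constraint system and every $\varepsilon>0$, there are a feasible policy $\pi$ and a potential $(w,\Phi)$ of $q_\pi$ with error $\varepsilon$ such that $\pi$ solves $\mathcal P(J)$ within $\varepsilon$, where*

$$
J(x,u)=\Phi(x,u)-\Phi(x,\pi(x)). \tag{7}
$$

*(c) For every constraint system and every $\varepsilon>0$, the game has an $\varepsilon$-equilibrium.*

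*(d) Statement (c) holds for the systems with one budget.*

*Any policy as in (b) is a $2\varepsilon/(1-\beta)$-equilibrium. If $K=0$, it can be chosen to be a $2\varepsilon/(1-\beta)$-MNE.*

*If Assumption 4 also holds, and every $q_\pi$ satisfies (5) for $\mathcal I=\mathcal Q$ with the same positive weights, then (b), (c) and the last two statements hold with $\varepsilon=0$.*

*Proof.* Clearly (c) implies (d). We begin with two tools and then close the cycle of implications.

**Step 1: a balanced tuple has potentials with arbitrarily small error.** Fix $\bar u\in\mathcal U$, a coalition $\mathcal I$ and weights satisfying (5). Let $u_{(k)}$ be obtained from $u$ by resetting $u^l$ to $\bar u^l$ for all $l\in\mathcal I$ with $l>k$. Put

$$
\Phi_{\mathcal I}(x,u)=\sum_{k\in\mathcal I}\lambda_k\big(q^k(x,u_{(k)})-q^k(x,u_{(k-1)})\big). \tag{8}
$$

Fix $x$ and the actions outside $\mathcal I$. By (5), the weighted gains around every four-cycle sum to zero. The payoffs $\lambda_iq^i$ therefore have an exact potential [1, Cor. 2.9], and (8) sums its increments along a path. Hence $\Delta_i\Phi_{\mathcal I}=\lambda_i\Delta_iq^i$ for $i\in\mathcal I$.

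Start from $\mathcal I_0=\mathcal Q$. Choose weights $\lambda^n$ for $\mathcal I_n$, set $\mathcal I_{n+1}=\{i\in\mathcal I_n:\lambda_i^n=0\}$, and stop at the empty set. For small $t>0$, let $\Phi=\sum_nt^n\Phi_{\mathcal I_n}$, and let $w_i=t^n\lambda_i^n$ for $i\in\mathcal I_n\setminus\mathcal I_{n+1}$. For such $i$, the terms of index below $n$ contribute nothing to $\Delta_i\Phi$, and those of index above $n$ contribute $O(t^{n+1})$. So (6) holds with $\alpha=O(t)$. Rescaling $(w,\Phi)$ gives $w_i\ge1$.

**Step 2: removing randomization.** A *mixture* $\zeta$ consists of policies $a_1,\dots,a_L$ and Borel probabilities $\zeta_\ell(x)$ with which the joint action $a_\ell(x)$ is played. Definitions (1) and identity (2) extend to mixtures. We claim that there are policies with $\pi_n(x)\in\{a_1(x),\dots,a_L(x)\}$ such that, for every bounded $s$,

$$
v_{\pi_n}[s]\to v_\zeta[s]\ \text{ weak*},\qquad\|q_{\pi_n}[s]-q_\zeta[s]\|\to0,\qquad V_{\pi_n}[s]\to V_\zeta[s]. \tag{9}
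$$

We use chattering [20]. Divide $[0,1)$ into consecutive intervals of lengths $\zeta_\ell(x)$. Let $\pi_n(x)=a_\ell(x)$ when the fractional part of $nx^1$ falls in the $\ell$-th interval. The indicator of this event converges weak\* to $\zeta_\ell$. For constant weights this is averaging of periodic functions. The general case follows by bounding the interval endpoints above and below by simple functions.

Let $T_\zeta h=\sum_\ell\zeta_\ell\,(s+\beta Ph)(\cdot,a_\ell(\cdot))$. If $h_n\to h$ weak\*, then $Ph_n\to Ph$ uniformly, so $T_{\pi_n}h_n\to T_\zeta h$ weak\*. By induction, $T_{\pi_n}^k0\to T_\zeta^k0$ for every $k$. These iterates are within $\beta^k\|s\|/(1-\beta)$ of the value functions. This proves the first limit in (9), which implies the others.

Under Assumption 4, one policy matches $q_\zeta[s]$ and $V_\zeta[s]$ exactly, for any finite vector $s$. We use the conditional Lyapunov theorem [21]. For bounded Borel vector functions $f_\ell$ on $\mathcal X'\times[0,1]$, it gives a Borel partition $(E_\ell)$ such that $\sum_\ell1_{E_\ell}f_\ell$ and $\sum_\ell\zeta_\ell f_\ell$ have the same integral over almost every fiber $\{x'\}\times[0,1]$.

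Apply it to $f_\ell=q_\zeta[s](\cdot,a_\ell(\cdot))$, and let $\pi=a_\ell$ on $E_\ell$. The function $h=q_\zeta[s](\cdot,\pi(\cdot))$ satisfies $Ph=Pv_\zeta[s]$ and $\int h\,d\mu=V_\zeta[s]$. Hence $h=T_\pi h$, so $h=v_\pi[s]$, as required.

**Step 3: (a) implies (b).** We prove a slightly more general statement.

> $(\star)$ Suppose that every uniform limit of tuples $q_\pi$ has a potential with error less than $\alpha$. Then (b) holds, with error $\alpha$ for the potential and any optimality tolerance $\varepsilon>0$.

Limits of balanced tuples are balanced, because normalized weights lie in a compact simplex. By Step 1, (a) therefore gives the hypothesis of $(\star)$ for every $\alpha>0$.

*Choosing potentials continuously.* Let $s=(r^1,\dots,r^Q,c)$. Let $\mathcal H$ be the ball of radius $\|s\|/(1-\beta)$ in $(L^\infty)^{Q+K}$. It is convex, and it is compact and metrizable in the weak\* topology. The map $h\mapsto q_h=(q_h^r,q_h^c)\triangleq s+\beta Ph$ is continuous into the supremum norm. Let $\mathcal V\subseteq\mathcal H$ be the closure of the set of all $v_\pi[s]$.

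For $h\in\mathcal V$, the tuple $q_h^r$ has a potential with error less than $\alpha$. The same pair works near $h$, since the error grows by at most twice the uniform change in $q_h^r$. Cover $\mathcal V$ by finitely many such neighborhoods, with errors at most some $\alpha'<\alpha$. Add the open set $\mathcal H\setminus\mathcal V$ with the pair $(\mathbf 1,0)$, and average the pairs using a partition of unity. Condition (6) is convex in $(w,\Phi)$. We thus obtain a continuous map $h\mapsto(w_h,\Phi_h)$ on $\mathcal H$ that gives a potential with error $\alpha'$ whenever $h\in\mathcal V$.

*The fixed point.* Choose an admissible $\pi^\circ$ and $\rho>0$ with $V_{\pi^\circ}[c]\le b-2\rho\mathbf 1$. Then choose $\Gamma$ and $\tau$ with

$$
\rho\Gamma>\frac{2\sup_h\|\Phi_h\|}{1-\beta},\qquad0<\tau\le\rho,\qquad\tau\Gamma<\varepsilon .
$$

Let $\mathcal M=\{\gamma\in\Re_+^K:|\gamma|_1\le\Gamma\}$. For $(h,\gamma)\in\mathcal H\times\mathcal M$, define

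$$
A_{h,\gamma}(x)=\arg\max_{u\in\mathcal U(x)}\big(\Phi_h(x,u)-\gamma^\top q_h^c(x,u)\big).
$$

Map $(h,\gamma)$ to the set of all $(h',\gamma')\in\mathcal H\times\mathcal M$ such that

$$
h'(x)\in\operatorname{conv}q_h\big(x,A_{h,\gamma}(x)\big)\ \text{ a.e.},\qquad\gamma'\in\arg\max_{\tilde\gamma\in\mathcal M}\tilde\gamma^\top\Big(\int h^c\,d\mu-b+\tau\mathbf 1\Big), \tag{10}
$$

where $h^c$ collects the last $K$ components of $h$. This set is convex, and it is nonempty by the measurable maximum theorem [22, Ch. 18].

The graph is closed. For $\gamma'$ this is immediate. For $h'$, let $(h_n,\gamma_n,h_n')\to(h,\gamma,h')$ along the graph. At each $x$, limit points of $A_{h_n,\gamma_n}(x)$ lie in $A_{h,\gamma}(x)$. So, for every rational vector $z$,

$$
\limsup_nz^\top h_n'(x)\le\max_{u\in A_{h,\gamma}(x)}z^\top q_h(x,u)\quad\text{a.e.}
$$

Integrating against $\mu$ over arbitrary Borel sets and using Fatou's lemma gives the same bound for $z^\top h'(x)$. Hence $h'$ satisfies (10).

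The Kakutani–Fan–Glicksberg theorem now gives a fixed point $(h,\gamma)$. By Carathéodory's theorem and Filippov's selection theorem [22, Ch. 18], there is a mixture $\zeta$ with $a_\ell(x)\in A_{h,\gamma}(x)$ for all $x$ and $h=T_\zeta h$ almost everywhere. Thus $h=v_\zeta[s]$ almost everywhere, $q_h=q_\zeta[s]$, and $h\in\mathcal V$ by (9). Write $\Phi=\Phi_h$. For every $\ell$ and every $u\in\mathcal U(x)$,

$$
\Phi(x,u)-\Phi(x,a_\ell(x))\le\gamma^\top\big(q_\zeta[c](x,u)-q_\zeta[c](x,a_\ell(x))\big). \tag{11}
$$

*Feasibility.* Put $e=V_\zeta[c]-b+\tau\mathbf 1$. Average (11) over $\ell$, sum along $\pi^\circ$ and use (2). This gives

$$
\gamma^\top e\le\frac{2\|\Phi\|}{1-\beta}-\rho|\gamma|_1 .
$$

If $e$ had a positive component, (10) would give $\gamma^\top e>0$ and $|\gamma|_1=\Gamma$, contrary to the choice of $\Gamma$. Hence $e\le0$, and (10) gives $\gamma^\top e=0$.

*Optimality.* Take $\pi_n$ from Step 2. For large $n$ it is feasible, since $\tau>0$, and $(w_h,\Phi)$ is a potential of $q_{\pi_n}$ with error $\alpha$. Let $J_n$ be given by (7), so that $V_{\pi_n}[J_n]=0$. By (11), (9) and (2), uniformly over feasible $\pi'$,

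$$
V_{\pi'}[J_n]\le\gamma^\top\big(V_{\pi'}[c]-V_{\pi_n}[c]\big)+o(1)\le\tau\Gamma+o(1). \tag{12}
$$

This proves $(\star)$.

For the exact statement, scale the common weights so that $w_i=\lambda_i\ge1$. Define $\Phi_h$ by (8) with $q=q_h^r$ and $\mathcal I=\mathcal Q$. This is continuous in $h$ and has error zero on $\mathcal V$. Repeat the argument with $\tau=0$ and the exact policy of Step 2. That policy is feasible, and the right side of (12) is zero.

**Step 4: (b) implies (c).** Let $(w,\Phi)$ be a potential of $q_\pi$ with error $\alpha$. If $\pi'$ differs from $\pi$ only for player $i$, then (2), (6) and (7) give

$$
V_{\pi'}[r^i]-V_\pi[r^i]\le\frac{V_{\pi'}[J]}{w_i}+\frac{\alpha}{1-\beta}. \tag{13}
$$

In (b) we have $\alpha=\varepsilon$, and $V_{\pi'}[J]\le\varepsilon$ for feasible $\pi'$. So the gain is at most $2\varepsilon/(1-\beta)$. If $K=0$, then (11) gives $J(x,u)\le0$ for all $x$ and $u\in\mathcal U(x)$, and the bound holds from every initial state.

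**Step 5: (d) implies (a).** Suppose that no weights satisfy (5) for some $q=q_\pi$ and some coalition $\mathcal I$. We construct a system with one budget and no $\varepsilon$-equilibrium.

At an equilibrium, each player trades budget for payoff at some rate $\lambda_i$. We confine these rates to the compact set

$$
\Lambda=\{\lambda\in\Re_+^{\mathcal I}:\tfrac12\le\max_i\lambda_i\le2\},
$$

and we prepare a cycle of profitable moves for every rate vector in it.

A *menu* consists of a state, finitely many joint actions with nonnegative costs, and one unilateral *move* from each of these actions to another. The *gain* $G$ of a move is the mover's increment of $q_\pi^i$ at that state. Its *cost* $C$ is the increment of the cost. We use two kinds of menus.

*Meters.* For $i\in\mathcal I$, the $i$-th unit vector violates (5), so $\Delta_iq_\pi^i$ is not identically zero. Choose a state and two joint actions, called off and on, that differ only for player $i$ and such that switching on has gain $G_i>0$. Give them costs $0$ and $G_i$. The two moves switch the meter on and off.

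*Traps.* For $\lambda\in\Lambda$, choose a state and a rectangle of actions of two players in $\mathcal I$ at which (5) fails. Orient its four edges so that the numbers $\lambda_iG$, with $i$ the mover, have sum $4\kappa_\lambda>0$. The numbers $C=\lambda_iG-\kappa_\lambda$ sum to zero, so they are the increments of nonnegative costs at the corners. For all $\lambda'$ near $\lambda$, each of the four moves has $\lambda_i'G-C\ge\kappa_\lambda/2$.

By compactness there are finitely many traps and a $\kappa>0$ such that every $\lambda\in\Lambda$ has a trap with

$$
\lambda_iG-C\ge\kappa\quad\text{for all four moves}. \tag{14}
$$

Fix $\eta>0$ with $5\eta<\min(\kappa,\min_iG_i)$.

*The constraint system.* Take a small neighborhood of the state of each menu, and let $N$ be their union. Each menu will receive a ball in its neighborhood, and these balls will be disjoint. On a ball, $\mathcal U(x)$ is the action set of the menu, and $c(x,\cdot)$ extends its costs continuously with the same bounds. Elsewhere, $\mathcal U(x)=\{\pi(x)\}$ and $c=0$. We take $g(x,u)=\operatorname{dist}(u,\mathcal U(x))$.

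Every admissible $\sigma$ equals $\pi$ outside $N$. From any state-action pair, the expected discounted number of later visits to $N$ is at most $\omega(N)/(1-\beta)$. By (2), applied from each state, $\|q_\sigma^i-q_\pi^i\|=O(\omega(N))$ uniformly in $\sigma$. Likewise $\|q_\sigma[c]-c\|=O(\omega(N))$. Since $q_\pi^i$ is continuous, we can fix $N$ so small that the following holds: for every admissible $\sigma$ and every state in a ball, the increments of $q_\sigma^i$ and $q_\sigma[c]$ along a move are within $\eta$ of $G$ and $C$.

Now make the remaining choices in this order:

1. Choose the meter balls $M_i$, leaving room for the traps, and set $b=\frac12\min_iG_i\,\mu(M_i)$.
2. Choose the trap balls so small that they contribute at most $b/2$ to $V_\sigma[c]$ for every admissible $\sigma$.
3. Choose $\delta>0$ with $6\delta\sum_iG_i\le b$ and $4\delta\le\mu(B)$ for every ball $B$.

Keeping all meters off meets the budget $V[c]\le b$ strictly, so this is a constraint system.

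*The contradiction.* Suppose that $\sigma$ is an $\varepsilon$-equilibrium with $\varepsilon<\delta\eta$. Let $m=\sum_t\beta^t\operatorname{Law}_\sigma(x_t)$. This measure is atomless, and $m\ge\mu$. Call a move *available* if $\sigma$ plays its starting action on a part of its ball of $m$-measure at least $\delta$. Switching on is available at every meter, because the budget lets it be on only on a set of $m$-measure at most $b/G_i\le\mu(M_i)/2$.

Take a convex combination, with coefficients $t_k$, of the available moves of player $i$. Let $(\bar G,\bar C)$ be its average gain and cost. The player can make these moves on disjoint sets of $m$-measures $t_k\delta$, which gives an admissible $\sigma'$. By (2),

$$
V_{\sigma'}[s]-V_\sigma[s]=\int\big(q_{\sigma'}[s](x,\sigma'(x))-q_{\sigma'}[s](x,\sigma(x))\big)\,m(dx).
$$

So the payoff changes by at least $\delta(\bar G-\eta)$, and the cost by at most $\delta(\bar C+\eta)$. Therefore no combination has both $\bar G\ge2\eta$ and $\bar C\le-\eta$.

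By separation in the plane, there are $y,y'\ge0$, not both zero, with $y(G-2\eta)\le y'(C+\eta)$ for all these moves. Switching on shows that $y'>0$. With $\lambda_i=y/y'$, we get

$$
\lambda_i(G-2\eta)\le C+\eta\quad\text{for every available move of player }i. \tag{15}
$$

Switching on gives $\lambda_i\le(G_i+\eta)/(G_i-2\eta)\le2$.

Next, switching off is available at some meter. Otherwise $V_\sigma[c]\le b/2+\delta\sum_iG_i$. Any player $i\in\mathcal I$ could then switch on over a set of $m$-measure $\delta$, stay within the budget, and gain at least $\delta(G_i-\eta)>\varepsilon$. At a meter where switching off is available, (15) gives $\lambda_i\ge(G_i-\eta)/(G_i+2\eta)\ge\frac12$. Hence $\lambda\in\Lambda$.

Finally, take the trap that (14) assigns to $\lambda$. Its ball has $m$-measure at least $4\delta$, so one of its four moves is available. For that move, (15) gives $\lambda_iG-C\le5\eta<\kappa$. This contradicts (14). □

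Inequalities (12) and (13) also hold for randomized, history-dependent $\pi'$. The equilibria in (b) therefore resist all such deviations that respect the constraints.

Every weighted Markov potential game satisfies (c), since one can nearly maximize its bounded potential over the feasible policies. So it satisfies (a). Section 5 shows that the converse fails.

The budget in (d) cannot be dropped. Take i.i.d. states, $u\in[0,1]^2$, $r^1=2u^1+u^1u^2$ and $r^2=2u^2-u^1u^2$. Then (a) fails, yet maximizing $u^1+u^2$ over $\mathcal U(x)$ gives an MNE whenever $K=0$.

For sufficiently coupled games, the theorem also characterizes exact equilibria. Write $i\to j$ if no bounded Borel $h$ makes $\Delta_{ij}(r^i+\beta Ph)$ vanish identically.

**Corollary 1.** *Let Assumptions 1–4 hold and let this directed graph be strongly connected. An exact equilibrium exists for every constraint system if and only if all $q_\pi$ satisfy (5), for $\mathcal I=\mathcal Q$, with the same positive weights.*

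*Proof.* Sufficiency is part of Theorem 1. Conversely, (a) gives weights $\lambda(\pi)$ for $\mathcal Q$. If $i\to j$ and $\lambda_i(\pi)>0$, then (5) forces $\lambda_j(\pi)>0$. So all weights are positive, and $\Delta_{ij}q_\pi^j=k_\pi\Delta_{ij}q_\pi^i$ with $k_\pi=\lambda_i(\pi)/\lambda_j(\pi)$. Subtracting this identity for two policies gives $(k_\pi-k_{\pi'})\Delta_{ij}r^i=\beta\Delta_{ij}Ph$ for a bounded $h$. Hence $k_\pi=k_{\pi'}$ on every arc, and the normalized weights do not depend on $\pi$. □

We now return to the games of [2]. Consider rewards with bounded continuous terms of the form

$$
r^i(x,u)=J^0(x,u)+\Psi^i(x,u^{-i}). \tag{16}
$$

This is weaker than the separability in [2, Cor. 1], because $\Psi^i$ may depend on the whole state. Let $\chi_{ij}=\sup\|\Delta_{ij}p\|_{L^1}$. The dynamics are *additive* if all $\chi_{ij}$ vanish. Equivalently, $p$ is a sum of terms that each involve one player's action.

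**Corollary 2.** *Let Assumptions 1–3 hold.*

*(i) Under (16), every constraint system has an $\varepsilon$-equilibrium whenever*

$$
\varepsilon>\frac{\beta}{(1-\beta)^2}\max_i\|\Psi^i\|\sum_{j\ne i}\chi_{ij}.
$$

*(ii) Under (16), additive dynamics and Assumption 4, every constraint system has an exact equilibrium $\pi$ that solves $\mathcal P(J^\star)$, where $W^i=v_\pi[\Psi^i]$ and*

$$
J^\star(x,u)=J^0(x,u)+\beta\sum_i\Big(PW^i\big(x,u^i,\pi^{-i}(x)\big)-PW^i\big(x,\pi(x)\big)\Big). \tag{17}
$$

*(iii) If the dynamics are not additive, then (d) fails for some affine rewards of the form (16). Being affine, these rewards satisfy all three conditions of [2, Th. 1].*

*Proof.* (i) For a policy $\pi$, take $w=\mathbf 1$ and

$$
\Phi(x,u)=q_\pi[J^0](x,u)+\beta\sum_iPW^i(x,u^i,\bar u^{-i}).
$$

Move $\bar u^{-i}$ to $u^{-i}$ one player at a time. This gives $|\Delta_i\Phi-\Delta_iq_\pi^i|\le\beta\|W^i\|\sum_{j\ne i}\chi_{ij}$, where $\|W^i\|\le\|\Psi^i\|/(1-\beta)$. The bound passes to limits of tuples $q_\pi$, along subsequences where $v_\pi[J^0]$ and the $W^i$ converge weak\*. Now apply $(\star)$ and (13).

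(ii) Here $\Phi$ has error zero, so the exact part of Theorem 1 applies. With $w$ fixed, such a potential is unique up to a function of $x$. The reward (7) is therefore $J^\star+\beta Pv_\pi[J^0]-v_\pi[J^0]$. The last two terms telescope to a constant in the objective.

(iii) Choose a rectangle of players $i,j$, with opposite corners $u,\tilde u$, on which the signed measure $\nu=\Delta_{ij}p$ is nonzero. Let $r^i$ be affine in player $j$'s action, equal to $0$ at $u^j$ and $1$ at $\tilde u^j$. Let $r^j$ be affine in player $i$'s action, equal to $0$ at $u^i$ and $-1$ at $\tilde u^i$. Set the other rewards to zero.

Let $R=(I-\beta P_u)^{-1}$, where $P_u$ is the transition operator of the constant policy $u$. Since $R$ is invertible, some Borel $f:\mathcal X\to[0,1]$ has $\int Rf\,d\nu\ne0$. Consider the mixture that plays $\tilde u$ with probability $tf(x)$ and $u$ otherwise. Its value for player $i$ is $tRf+O(t^2)$. Taking $t$ small and using (9), we find a policy $\pi$ with values in $\{u,\tilde u\}$ and $\int v_\pi[r^i]\,d\nu\ne0$.

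Along $\pi$ we have $r^j=-r^i$. Hence $\Delta_{ij}q_\pi^j=-\Delta_{ij}q_\pi^i\ne0$ on the rectangle, and (5) fails for $\mathcal I=\{i,j\}$. □

## 4. REINFORCEMENT LEARNING FOR BALANCED GAMES

Theorem 1 involves only action values, which can be estimated by interaction with an unknown system. Suppose that a feasible policy $\pi$ has been evaluated with uniform error $\eta$, and that the estimate has a potential with error $\alpha$. Form $J$ by (7) and let $V^\star$ be the value of $\mathcal P(J)$. By (13), $\pi$ is an $\varepsilon$-equilibrium with

$$
\varepsilon=V^\star+\frac{\alpha+2\eta}{1-\beta}.
$$

Thus one control problem certifies all $Q$ best responses. Theorem 1 says that certificates of any accuracy exist under all constraints exactly when (a) holds.

The budgets can be handled by a linear penalty. In the exact case, (11) shows that the equilibrium is an MNE of the game without budgets and with rewards $r^i-\gamma^\top c/w_i$. The multiplier $\gamma$ is common to all players.

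We do not claim that alternating evaluation and optimization converges. An efficient general method is unlikely: finite turn-based games have additive dynamics and satisfy (16), and approximating their stationary equilibria is PPAD-hard [23].

## 5. APPLICATION EXAMPLE: NETWORK FLOW

Following [2], user $i$ sends flows $u^{ia}\in[0,1]$ along paths $a$ through battery-powered relays. Its reward is $\sqrt{\sum_au^{ia}}+B(x)$, where the bounded continuous function $B$ values the stored energy. This has the form (16), with $J^0=\sum_i\sqrt{\sum_au^{ia}}+B(x)$.

**Packet model.** The state consists of bounded battery levels and a channel quality drawn afresh in each slot. At most one path transmits per slot. Path $(i,a)$ does so with probability $\nu^{ia}u^{ia}$, where $\sum_{i,a}\nu^{ia}\le1$, and the next state then has density $p^{ia}(\cdot|x)$. In an idle slot it has density $p^0(\cdot|x)$. Let these densities satisfy Assumptions 2 and 4.

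The dynamics are additive. By Corollary 2(ii), an exact deterministic equilibrium exists under any link capacities and strictly feasible energy budgets. It solves the MSOCP with reward

$$
J^0(x,u)+\sum_{i,a}\theta^{ia}(x)\big(u^{ia}-\pi^{ia}(x)\big),\qquad\theta^{ia}(x)=\beta\nu^{ia}\!\int W^i(y)\big(p^{ia}-p^0\big)(y|x)\,dy .
$$

The price $\theta^{ia}$ accounts for the effect of a transmission on the other users' later flows. The objective $J^0$ counts that effect, whereas user $i$ does not.

**The correction is needed.** Consider a stylized additive game with $x,u^1,u^2\in[-1,1]$ and $k>0$:

$$
p(y|x,u)=\tfrac12+\tfrac14(u^1+u^2)y,\qquad J^0=-k\sum_i\big(u^i-\tfrac x2\big)^2,\qquad r^1=J^0+u^2,\qquad r^2=J^0-u^1 .
$$

On the interiors of these sets, the game meets the hypotheses of [2, Th. 1 and Cor. 1], with common term $J^0$. The only policy that is optimal for $J^0$ from every state is $u^i=x/2$. The next state has mean $(u^1+u^2)/6$, so this policy gives player 1 the value $3x/(6-\beta)$. Raising $u^1$ by $d$ at the initial state gains $\beta d/(12-2\beta)-kd^2$, which is positive for small $d>0$. The solution of the uncorrected MSOCP is therefore not an MNE.

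Now consider the four policies $\pi^i(x)=s_i(1+x)/2$ with $s_i=\pm1$. For $k=0$ the payoffs are $s_2Z$ and $-s_1Z$, where $Z=\frac12\sum_t\beta^t(1+\mathbb Ex_t)$. Since $\mathbb Ex_{t+1}=(s_1+s_2)(1+\mathbb Ex_t)/12$, the quantity $Z$ is strictly increasing in $s_1+s_2$. So player 1 strictly prefers $s_1=s_2$, and player 2 strictly prefers $s_2=-s_1$. This improvement cycle persists for small $k>0$. The game satisfies (a), but it has no ordinal potential.

For the same reason, no reward $J$ fixed in advance has only equilibria as its solutions under every satisfiable budget. Let $\pi$ be the policy on the cycle with the largest $V[J]$, and impose $V[J]\le V_\pi[J]$. Then $\pi$ solves $\mathcal P(J)$, while the next policy on the cycle is a feasible and profitable deviation.

**Fluid model.** Let two users share one relay, with

$$
x_{t+1}=f(x_t)-\nu(u_t^1+u_t^2)+\xi_t ,
$$

where $f$ is bounded and continuous, $\nu>0$, and the $\xi_t$ are independent with standard normal density $\varphi$. Let $\pi(x)=(1,0)$ for $x<0$ and $\pi(x)=(0,1)$ otherwise.

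Suppose that $q_\pi$ satisfies (5). Put $s=\lambda_1r^1-\lambda_2r^2$ and $h=v_\pi[s]$. Since $\Delta_{12}s=0$, we get $\Delta_{12}Ph=0$, so $(h*\varphi)''$ vanishes on an interval. The function $h*\varphi$ is analytic and bounded, hence constant. Thus $h$ is constant almost everywhere, and so is $s(x,\pi(x))$. But the latter jumps by $-(\lambda_1+\lambda_2)\ne0$ at $x=0$.

So (a) fails, and some system with one budget has no $\varepsilon$-equilibrium for small $\varepsilon$. The failure is at most of second order in the depletion rate. Indeed, $\chi_{12}\le\nu^2\|\varphi''\|_{L^1}<\nu^2$, so Corollary 2(i) gives a $\beta\nu^2/(1-\beta)^2$-equilibrium under every constraint system.

## 6. CONCLUSIONS

For stochastic games with transition densities, balanced action values are necessary and sufficient for deterministic equilibria of any accuracy to exist under all shared constraints. In every such game, these equilibria can be obtained as solutions of one self-consistent control problem. They are exact when the weights are positive and constant and the state has a freshly drawn component. The class is strictly larger than that of Markov potential games, and the reward conditions of [2] guarantee membership precisely for additive dynamics. We leave open whether exact equilibria always exist when the weights vanish or vary with the policy.

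## 7. REFERENCES

[1] D. Monderer and L. S. Shapley, "Potential games," *Games and Economic Behavior*, vol. 14, pp. 124–143, 1996.

[2] S. Valcarcel Macua, S. Zazo, and J. Zazo, "Learning in constrained stochastic dynamic potential games," in *Proc. IEEE ICASSP*, 2016.

[3] S. Valcarcel Macua, J. Zazo, and S. Zazo, "Learning parametric closed-loop policies for Markov potential games," in *Proc. ICLR*, 2018, arXiv:1802.00899.

[4] S. Leonardos, W. Overman, I. Panageas, and G. Piliouras, "Global convergence of multi-agent policy gradient in Markov potential games," in *Proc. ICLR*, 2022, arXiv:2106.01969.

[5] R. Zhang, Z. Ren, and N. Li, "Gradient play in stochastic games: stationary points, convergence, and sample complexity," arXiv:2106.00198, 2021.

[6] X. Guo and Y. Zhang, "Towards an analytical framework for dynamic potential games," arXiv:2310.02259, 2023.

[7] P. Alatur, G. Ramponi, N. He, and A. Krause, "Provably learning Nash policies in constrained Markov potential games," arXiv:2306.07749, 2023.

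[8] M. Bhatt, Y. Jia, and N. Mehr, "Strategic decision-making in multi-agent domains: A weighted constrained potential dynamic game approach," arXiv:2308.05876, 2023.

[9] F. Kalogiannis and I. Panageas, "Nash equilibria in reward-potential Markov games: Algorithms, complexity, and applications," manuscript, 2023.

[10] A. Jaśkiewicz and A. S. Nowak, "On pure stationary almost Markov Nash equilibria in nonzero-sum ARAT stochastic games," *Mathematical Methods of Operations Research*, vol. 81, 2015.

[11] F. Dufour and T. Prieto-Rumeau, "Stationary Markov Nash equilibria for nonzero-sum constrained ARAT Markov games," *SIAM J. Control and Optimization*, vol. 60, 2022.

[12] A. S. Nowak and T. E. S. Raghavan, "Existence of stationary correlated equilibria with symmetric information for discounted stochastic games," *Mathematics of Operations Research*, vol. 17, 1992.

[13] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave n-person games," *Econometrica*, vol. 33, 1965.

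[14] J. Duggan, "Noisy stochastic games," *Econometrica*, vol. 80, 2012.

[15] W. He and Y. Sun, "Stationary Markov perfect equilibria in discounted stochastic games," *Journal of Economic Theory*, vol. 169, 2017.

[16] C. Ewerhart, "Ordinal potentials in smooth games," *Economic Theory*, vol. 70, pp. 1069–1100, 2020.

[17] T. Harks and M. Klimm, "On the existence of pure Nash equilibria in weighted congestion games," *Mathematics of Operations Research*, vol. 37, 2012.

[18] E. A. Feinberg and A. Piunovskiy, "Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria," *SIAM J. Control and Optimization*, vol. 57, 2019.

[19] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *Proc. ICML*, 2002.

[20] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, 1972.

[21] E. B. Dynkin and I. V. Evstigneev, "Regular conditional expectations of correspondences," *Theory of Probability and Its Applications*, vol. 21, 1977.

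[22] C. D. Aliprantis and K. C. Border, *Infinite Dimensional Analysis*, 3rd ed., Springer, 2006.

[23] C. Daskalakis, N. Golowich, and K. Zhang, "The complexity of Markov equilibrium in stochastic games," in *Proc. COLT*, 2023.
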